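# Switching Schedules for the Memoryless Augmented Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The memoryless method of Dennis, Sheng and Vu chooses at each iteration between the Gauss-Newton matrix and one BFGS or DFP update of it. We ask what the order of these choices can achieve, with undamped updates, unit steps, and a schedule that never looks at the problem. Consider a smooth least-squares problem and a minimizer with full-rank Jacobian and positive definite Hessian. List the distinct nonzero eigenvalues $\tau_1,\tau_2,\dots$ of the linearized Gauss-Newton iteration by decreasing modulus, and continue the list with zeros.

If there are at most two, and they are not negatives of each other, a schedule of period five converges locally at the rate $\exp(-ck^2)$, however large the residual is. In any dimension, one fixed schedule converges locally whenever $|\tau_3|<1$, with R-factor at most $|\tau_3|$. A randomized version has R-factor at most $\max\{|\tau_2\tau_3/\tau_1|,|\tau_4|\}$, with high probability from close enough starts, whenever this number is less than one. For the limiting iteration with nonconsecutive augmented steps, we show that a bounded number of such steps cannot improve on $|\tau_2\tau_3/\tau_1|$.

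**Key words**

Nonlinear least squares, large residuals, memoryless secant updates, model switching, superlinear convergence.

## 1. Introduction

At a minimizer with nonzero residual, the Gauss-Newton method has local convergence factor $|\tau_1|$, which may exceed one. Dennis, Sheng and Vu (1985) proposed applying a single secant update to the Gauss-Newton matrix at selected iterations and then discarding it. They damp the update so that it vanishes at the solution. Their theorem gives a Gauss-Newton-type rate for every way of mixing the two models, under a hypothesis that implies $|\tau_1|<1$. They also test the undamped updates, which go back to Al-Baali and Fletcher (1985), but leave them unanalyzed.

We ask how good the *best* way of mixing the two models is. It can be qualitatively better than Gauss-Newton. Write 0 for a Gauss-Newton step and 1 for an undamped augmented step. On two-parameter problems with $\tau_2\ne-\tau_1$, repeating the pattern 00101 gives local R-superlinear convergence, with no restriction on the size of the residual. In higher dimensions, a schedule consisting almost entirely of Gauss-Newton steps removes the two worst eigenvalues from the convergence factor. A random one gives the bound $\max\{|\tau_2\tau_3/\tau_1|,|\tau_4|\}$, which *improves* as the worst eigenvalue gets worse.

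Fast convergence on large-residual problems has usually been obtained by accumulating a Hessian approximation, as in Dennis, Gay and Welsch (1981) and Dennis, Martínez and Tapia (1989), or by conjugate gradient acceleration with line searches, as in Ruhe (1979). The schedules here use neither, and they pass no estimate of an eigenvalue or a step length from one iteration to the next.

The closest ideas come from gradient methods on quadratics.

- The two-cycle of steepest descent directions is classical; see Akaike (1959).
- Barzilai and Borwein (1988) and Dai and Yuan (2003) obtained superlinear convergence in the plane by breaking that cycle. Lemma 3.1(a) uses the same drift of a coordinate ratio as the latter paper.
- Dai and Fletcher (2005) studied such methods through the logarithms of the eigencomponents, a viewpoint that suggested Section 4.
- For cyclic steepest descent, which reuses a stored step length, see the recent superlinear results of Gu (2026) and Li and Wang (2026).

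Removing one dominant eigenvalue by extrapolation goes back at least to Lyusternik (1947). Lerman and Zhang (2026) determine when windowed Anderson acceleration beats the factor of a contraction. At depth one, for symmetric contractions, it fails to do so exactly when the dominant eigenvalues are $\pm\tau$. Such pairs need separate treatment here too, but they do not obstruct Theorem 4.3. We know of no earlier result that gives the factors above by switching alone.

Section 2 reduces the method to a homogeneous limit iteration. Section 3 treats periodic schedules. Section 4 gives the hybrid algorithm for arbitrary dimension and its convergence theorem. Section 5 proves two lower bounds and states what remains open.

## 2. The Augmented Model and Its Limit

Let $\phi=\frac12F^TF$, where $F$ maps an open subset of $\mathbf R^p$ into $\mathbf R^n$, and let $J=F'$. We assume throughout that

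- $F$ has Lipschitz continuous second derivatives near a stationary point $x_*$ of $\phi$;
- $G_*=J(x_*)^TJ(x_*)$ and $H_*=\nabla^2\phi(x_*)$ are positive definite.

The iteration is
$$x_{k+1}=x_k-B_k^{-1}J_k^TF_k. \tag{2.1}$$
Here $B_k$ is the BFGS or DFP update of $J_k^TJ_k$ with the pair
$$s_{k-1}=x_k-x_{k-1},\qquad y_{k-1}=J_k^TJ_ks_{k-1}+\alpha_k(J_k-J_{k-1})^TF_k . \tag{2.2}$$
This is the choice (2.8c) of Dennis, Sheng and Vu. Either update formula may be used, but it is fixed throughout. We take $\alpha_k\in\{0,1\}$ and $\alpha_0=0$. If $\alpha_k=0$ or $s_{k-1}=0$, then $B_k=J_k^TJ_k$. The sequence $\{\alpha_k\}$ is the *schedule*. We write $e_k=x_k-x_*$, and call $\limsup\|e_k\|^{1/k}$ the R-factor.

All norms and orthogonality refer to $\langle u,v\rangle=u^TH_*v$. In this inner product,
$$A=G_*^{-1}H_*\quad\text{and}\quad T=I-A$$
are self-adjoint, and $A$ is positive definite. The matrix $T$ is the derivative of the Gauss-Newton map at $x_*$. Let $\tau_1,\tau_2,\dots$ be its distinct nonzero eigenvalues in order of nonincreasing modulus, continued by zeros. Put
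$$\lambda_i=1-\tau_i>0,\qquad \rho=|\tau_2\tau_3/\tau_1|,$$
with $\rho=0$ if $\tau_3=0$. The letters $C$ and $c$ denote positive constants, which depend only on the problem unless we say otherwise.

For $s\neq0$, let $B(s)$ be the update of $G_*$ with the pair $(s,H_*s)$, and set $A(s)=B(s)^{-1}H_*$. Set $A(0)=A$. For $\|s\|=1$, let $P$ be the orthogonal projector onto $s^\perp$. The inverse update formulas give
$$A^{BFGS}(s)=PAP+I-P,\qquad A^{DFP}(s)=A-\frac{As\,\langle As,\cdot\rangle}{\langle s,As\rangle}+I-P. \tag{2.3}$$
The *limit iteration* is
$$e_{k+1}=e_k-A_ke_k,\qquad A_k=\begin{cases}A,&\alpha_k=0,\\ A(e_k-e_{k-1}),&\alpha_k=1.\end{cases} \tag{2.4}$$
Since $A(s)$ is self-adjoint and $A(s)s=s$, an augmented step of (2.4) satisfies
$$\langle e_{k+1},\,e_k-e_{k-1}\rangle=0. \tag{2.5}$$

A *word* $w$ is a finite string of values $\alpha_k$ that begins with 0. Its length is $|w|$, and powers denote repetition. Let $\Phi_w$ be the map $e_0\mapsto e_{|w|}$ defined by (2.4). This map is homogeneous of degree one and preserves every invariant subspace of $T$. Also $\Phi_0=T$ and $\Phi_{ww'}=\Phi_{w'}\circ\Phi_w$.

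**Lemma 2.1.** There is $L\ge2$ such that, for every word $w$:

(a) $\|\Phi_we-\Phi_we'\|\le L^{|w|}\|e-e'\|$ for all $e,e'$.

(b) If $L^{|w|}\|e_0\|\le1$, then the first $|w|$ steps of (2.1) are well defined, $\|e_k\|\le L^k\|e_0\|$ for $k\le|w|$, and
$$\|e_{|w|}-\Phi_we_0\|\le L^{|w|}\|e_0\|^2 .$$

*Proof.* The matrices $A(s)$ and $A(s)^{-1}$ are smooth on the unit sphere and homogeneous of degree zero. They are therefore bounded, and
$$\|A(s)-A(s')\|\le C\|s-s'\|/\|s\|\qquad(s\ne0).$$
In a run of (2.4), the step $s=e_k-e_{k-1}$ equals $-A_{k-1}e_{k-1}$, so $\|e_k\|\le C\|s\|$. For any vectors $e_k',e_{k-1}'$ and $s'=e_k'-e_{k-1}'$, it follows that
$$\|A(s)e_k-A(s')e_k'\|\le C\big(\|e_k-e_k'\|+\|e_{k-1}-e_{k-1}'\|\big). \tag{2.6}$$
This includes the case $s=0$, in which $e_k=0$. Induction gives (a).

Now let $e_k'$ be the errors of (2.1), and suppose that $\delta=\max\{\|e_k'\|,\|e_{k-1}'\|\}$ is small. Then $J_k^TJ_k=G_*+O(\delta)$ and $J_k^TF_k=H_*e_k'+O(\delta^2)$. For an augmented step, $y_{k-1}=H_*s'+O(\delta\|s'\|)$. The update is a smooth function of $J_k^TJ_k$, $s'/\|s'\|$ and $y_{k-1}/\|s'\|$, so $B_k=B(s')+O(\delta)$ is positive definite. Each step of (2.1) thus equals the step of (2.4) from the same data, up to $O(\delta^2)$.

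It follows that $\|e_k'\|\le C^k\|e_0\|$ as long as this bound is small, which the hypothesis ensures for large $L$. By (2.6), the distance $d_k$ from the run of (2.4) with the same start satisfies
$$d_{k+1}\le C(d_k+d_{k-1})+C^{2k+2}\|e_0\|^2,\qquad d_{-1}=d_0=0.$$
Enlarging $L$ gives (b). ∎

**Lemma 2.2.** For $e\ne0$, put $s=-Ae$, $h=\langle s,A^{-1}s\rangle/\|s\|^2$ and $\mu=\langle s,As\rangle/\|s\|^2$. The second step of the word 01, started at $e$, is $\nu(T+\kappa I)s$, where
$$(\nu,\kappa)=(h,\ \mu-1/h)\ \text{ for BFGS},\qquad(\nu,\kappa)=(1/\mu,\ h\mu-1)\ \text{ for DFP}.$$
Consequently
$$\Phi_{01}e=\pi_e(T)e,\qquad \pi_e(t)=t-\nu(t+\kappa)(1-t). \tag{2.7}$$

*Proof.* Scale so that $\|s\|=1$. The first step gives $e_1=e+s=Te$. The vector $z=Pe_1=e+hs$ satisfies $Tz=e_1+hTs$ and $\langle s,Az\rangle=h\mu-1$. By (2.3), $e_2=Tz+(h\mu-1)s$ for BFGS, and $e_2=Tz+(h-1/\mu)As$ for DFP. Subtract $e_1$ and use $A=I-T$. ∎

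Suppose that $s$ has the fraction $\omega_i$ of its squared norm in the eigenspace of $A$ for $\lambda_i$. Then
$$h\mu-1=\sum_{i<j}\omega_i\omega_j\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}. \tag{2.8}$$
Thus $\kappa\ge0$, and $\kappa$ is bounded above and below by constant multiples of (2.8). If $Te=\tau e$, then
$$\pi_e(t)=t(t-\tau)/(1-\tau). \tag{2.9}$$
In particular, $\Phi_{01}$ and $\Phi_{011}$ send every eigenvector to zero.

## 3. Local Convergence of Periodic Schedules

In an invariant plane, two applications of $\Phi_{01}$ restore the direction of the error. An additional Gauss-Newton step makes that direction drift toward an eigenvector, and near an eigenvector $\Phi_{01}$ is very effective. The next lemma makes this uniform in the starting direction.

**Lemma 3.1.** Let $e$ lie in a plane spanned by eigenvectors of $T$ for distinct nonzero eigenvalues $\tau,\tau'$. Let $d,m\ge1$ be integers.

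(a) If $q=|\tau'/\tau|<1$ and $w=(0^d0101)^m$, then $\|\Phi_we\|\le C^{dm}q^{dm^2/2}\|e\|$.

(b) If $\tau'=-\tau$ and $w=(01101)^m$, then $\|\Phi_we\|\le C^mm^{-m/3}\|e\|$.

*Proof.* Let $(\xi,\xi')$ be orthonormal eigencoordinates. If the input to some piece 01 or 011 lies on an axis, the final vector is zero, so assume that this never happens. Put
$$r(e)=\sqrt{\frac{1-\tau'}{1-\tau}}\,\left|\frac{\xi'}{\xi}\right|,\qquad \sigma(r)=\min\{r,1/r\}.$$
Comparing $e$ with its projection on the nearer axis, Lemma 2.1(a) gives
$$\|\Phi_{01}e\|,\ \|\Phi_{011}e\|\le C\sigma(r(e))\|e\|. \tag{3.1}$$
By (2.5) and Lemma 2.2, $\Phi_{01}e\perp Ae$ and $\Phi_{011}e\perp(T+\kappa I)Ae$. Hence $\Phi_{01}$ replaces $r$ by $1/r$. Likewise $\Phi_{011}$ replaces $r$ by $1/(\chi r)$, where $\chi=|\tau'+\kappa|/|\tau+\kappa|$.

(a) The map $T$ replaces $r$ by $qr$. Write $r(e)=q^{-dx}$ with $x$ real. In the $j$th repetition, the two pieces 01 receive the ratios $q^{d(j-x)}$ and $q^{-d(j-x)}$. By (3.1), that repetition multiplies the norm by at most $C^dq^{2d|j-x|}$. For every real $x$,
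$$\sum_{j=1}^m|j-x|\ge\frac{m^2-1}{4}.$$
The claim follows after absorbing $q^{-d/2}$ into $C^{dm}$.

(b) Label the eigenvalues so that $\tau>0$. Each repetition replaces $r$ by $\chi r$, where $\chi=|\kappa-\tau|/(\kappa+\tau)$. By (2.8), $c\,\sigma(r)^2\le\kappa\le C$, and therefore
$$1-\chi=\frac{2\min\{\kappa,\tau\}}{\kappa+\tau}\ge c\,\sigma(r)^2 .$$
It follows that
$$\frac r{1+r}-\frac{\chi r}{1+\chi r}\ge\frac{(1-\chi)r}{(1+r)^2}\ge c\,\sigma(r)^3 .$$
The left side telescopes, so the successive ratios satisfy $\sum_j\sigma(r_j)^3\le C$. The arithmetic-geometric mean inequality gives $\prod_{j=1}^m\sigma(r_j)\le(C/m)^{m/3}$. Now apply (3.1) to each piece 011 and Lemma 2.1(a) to each piece 01. ∎

**Theorem 3.2.**

(a) Suppose that $T$ has at most two distinct nonzero eigenvalues, and that they are not negatives of each other. Use the periodic schedule $00101\,00101\cdots$. For every $x_0$ close enough to $x_*$, the iteration (2.1) is well defined and
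$$\|e_k\|\le C\exp(-ck^2)\|e_0\| .$$

(b) If $p=2$ and $\tau_2=-\tau_1\ne0$, the periodic schedule $01101\,01101\cdots$ converges locally with R-factor zero.

*Proof.* (a) Let $w=(00101)^m$. Since $w$ begins with two Gauss-Newton steps, $\Phi_we$ is unchanged if we remove the component of $e$ in the null space of $T$. What remains is a sum of at most two eigenvectors. If $\tau_2=0$, then $\Phi_we=0$; otherwise Lemma 3.1(a) applies. In both cases there is $\beta>0$ with
$$\|\Phi_we\|\le C^m\exp(-\beta m^2)\|e\|.$$
Put $a_i=\|e_{5i}\|$. By Lemma 2.1(b),
$$a_{i+m}\le C^m\big(\exp(-\beta m^2)+a_i\big)a_i\qquad\text{if }C^ma_i\le1. \tag{3.2}$$

Take $\gamma=\beta/10$ and $m=\lfloor i/3\rfloor$, so that $(i+m)^2-i^2\le7i^2/9$. There is $i_0\geq3$ such that, whenever $i\ge i_0$ and $a_i\le\exp(-\gamma i^2)$, the proviso in (3.2) holds and
$$a_{i+m}\le2C^{i/3}\exp(-\gamma i^2)\,a_i\le\exp\big(-\gamma[(i+m)^2-i^2]\big)\,a_i .$$
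For small $\|e_0\|$ we have $a_{i_0}\le L^{5i_0}\|e_0\|\le\exp(-\gamma i_0^2)$. Induction along $i_{j+1}=i_j+\lfloor i_j/3\rfloor$ now gives $a_{i_j}\le C\exp(-\gamma i_j^2)\|e_0\|$. If $5i_j\le k<5i_{j+1}$, then $\|e_k\|\le L^{5i_j/3}a_{i_j}$ and $i_j\ge3k/20$. This proves (a).

(b) Given $\theta\in(0,1)$, fix $m$ so that the factor in Lemma 3.1(b) is at most $\theta^{5m}/2$. By Lemma 2.1(b), $a_{i+m}\le\theta^{5m}a_i$ whenever $a_i$ is small enough. One value of $\theta$ gives local convergence. Once the iterates converge, every value of $\theta$ applies eventually. ∎

There are at most two distinct nonzero eigenvalues whenever the neglected second-order term $H_*-G_*$ has rank at most two, whatever its size and whatever $p$ is.

## 4. The Hybrid Algorithm

For general problems we use blocks $N=1,2,\dots$ of increasing length. Each block is built from a word $u_N$ and an integer $R_N$, chosen in one of two ways.

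**Choice I**, for any problem:
$$u_N=(00101)^m(01101)^m,\qquad m=\Big\lceil N/\sqrt{\log(N+1)}\Big\rceil,\qquad R_N=\big\lceil(\log(N+1))^{1/4}\big\rceil .$$

**Choice II**, allowed when no two nonzero members of $\tau_1,\tau_2,\tau_3$ are negatives of each other. Take any positive integers $m=m_N\le\sqrt N$ that tend to infinity, however slowly, and put
$$u_N=(0^d0101)^m,\qquad d=\lceil N/m^{3/2}\rceil,\qquad R_N=\lceil m^{1/4}\rceil .$$

**The Hybrid Algorithm.** For $N=1,2,\dots$:

1. Choose $j_N\in\{0,\dots,R_N-1\}$.
2. Take the steps prescribed by $u_N$, repeated $j_N$ times.
3. Take $N$ Gauss-Newton steps.
4. Take the steps prescribed by $u_N$, repeated $R_N$ times.

Block $N$ is thus the word $w_{N,j}=u_N^{\,j}\,0^N\,u_N^{R_N}$ with $j=j_N$. For both choices,
$$R_N\to\infty,\qquad R_N|u_N|=o(N). \tag{4.1}$$
In particular, the augmented steps have density zero.

Write $U=\Phi_{u_N}$. By Lemmas 2.1(a) and 3.1, there are numbers $\eta_N$ such that
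$$\|Ue\|\le\eta_N\|e\|,\qquad \eta_N^{1/N}\to0, \tag{4.2}$$
whenever $e$ is a sum of at most two eigenvectors belonging to nonzero members of $\tau_1,\tau_2,\tau_3$. Indeed, $m=o(N)$ and $m\log m/N\to\infty$ in Choice I. In Choice II, $dm=o(N)$ and $dm^2/N\to\infty$.

When $\tau_3\ne0$, let $V$ denote any space spanned by unit eigenvectors $v_1,v_2,v_3$ for $\tau_1,\tau_2,\tau_3$. For $e=\sum\xi_iv_i$, define
$$W(e)=\frac{|\xi_1\xi_2\xi_3|}{\|e\|^2},\qquad W(0)=0,\qquad [e]=\min_i|\xi_i| .$$
Constants below do not depend on the choice of the $v_i$. The function $W$ explains the factor $\rho$. A Gauss-Newton step multiplies it by about $\rho$ when $\xi_1$ dominates. We will show that the remaining steps increase it very little, while they bring the error down to its level.

**Lemma 4.1.** Suppose $\tau_3\neq0$. For $e\in V$ and $w\in\{0,01,011\}$, we have $W(\Phi_we)\le CW(e)$.

*Proof.* The case $w=0$ holds because $T$ is diagonal and invertible on $V$. In the other cases, let $f=\Phi_we\ne0$ have coordinates $\xi_1^+,\xi_2^+,\xi_3^+$. Order the indices so that $|\xi_i|\ge|\xi_j|\ge|\xi_l|$, and put $\epsilon=|\xi_j/\xi_i|$.

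We claim that $|\xi_i^+|\le C\epsilon\|f\|$. This is trivial unless $\epsilon$ is small. For small $\epsilon$, (2.8) gives $\kappa\le C\epsilon^2\le|\tau_3|/2$. The vector $f$ is orthogonal to $Ae$ or to $(T+\kappa I)Ae$. Each of these has $i$th coordinate at least $c|\xi_i|$ in modulus, and other coordinates at most $C|\xi_j|$. The claim follows.

Next, $\Phi_w(e-\xi_lv_l)$ has no component along $v_l$, so Lemma 2.1(a) gives $|\xi_l^+|\le L^3|\xi_l|$. Since also $|\xi_j^+|\le\|f\|$, we obtain $W(f)\le C\epsilon|\xi_l|$. Finally, $W(e)\ge\epsilon|\xi_l|/3$. ∎

**Lemma 4.2.**

(a) Let $\theta>|\tau_3|$. For all large $N$, all $j<R_N$ and all $e\in\mathbf R^p$,
$$\|\Phi_{w_{N,j}}e\|\le\theta^N\|e\|. \tag{4.3}$$

(b) Let $\tau_3\ne0$ and $\theta>\rho$. There are $D$ and $N_0$ such that, for every $N\ge N_0$ and every $e\in V$, (4.3) fails for at most $D$ values of $j$.

*Proof.* Write $R=R_N$ and $K=C^{R|u_N|}$, where $C$ exceeds $L$ and the constant in Lemma 4.1. By (4.1), $K^{1/N}\to1$. Any $R$ or fewer applications of $U$ multiply norms and distances, and on $V$ the function $W$, by at most $K$. Take $\|e\|=1$.

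(a) The vector $T^NU^je$ is the sum of a vector of norm at most $K|\tau_1|^N$ to which (4.2) applies, and a vector of norm at most $K|\tau_3|^N$. The norm in (4.3) is therefore at most $K^2(\eta_N|\tau_1|^N+|\tau_3|^N)$.

(b) Compare $f\in V$ with its projection on the nearest coordinate plane. By (4.2),
$$\|Uf\|\le\eta_N\|f\|+K[f]. \tag{4.4}$$
The largest coordinate of $f$ has modulus at least $\|f\|/\sqrt3$, so
$$[f]^2\le2W(f)\|f\|. \tag{4.5}$$
Choose $\delta\in(0,1)$ with $\theta_1=\rho/\delta^2<\theta$. We first show that, for large $N$,
$$\|f\|\le|2\tau_1|^N\ \text{ and }\ W(f)\le\theta_1^N\quad\Longrightarrow\quad\|U^Rf\|\le\theta^N. \tag{4.6}$$
Put $f_i=U^if$ and $Z=8K^3\theta_1^N$. For $i<R$ we have $W(f_i)\le K\theta_1^N$, and for large $N$ we have $\eta_N\|f_i\|\le Z/2$. Then (4.4) and (4.5) give
$$\|f_{i+1}\|\le\tfrac12Z+\tfrac12\sqrt{Z\|f_i\|}.$$
The numbers $t_i=\max\{1,\|f_i\|/Z\}$ therefore satisfy $t_{i+1}\le\sqrt{t_i}$. Hence
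$$\|f_R\|\le Z\max\{1,|2\tau_1|/\theta_1\}^{N2^{-R}},$$
and (4.6) follows because $R\to\infty$.

Call an index $j$ *bad* if $[U^je]\le\delta^N\|U^je\|$. Suppose that $j$ is not bad, let $\xi_i$ be the coordinates of $U^je$, and put $f=T^NU^je$. Since $\|f\|\ge|\tau_1^N\xi_1|$,
$$W(f)\le\rho^N|\xi_2\xi_3/\xi_1|\le K(\rho/\delta)^N\le\theta_1^N$$
for large $N$. Also $\|f\|\le K|\tau_1|^N\le|2\tau_1|^N$. Thus (4.6) gives (4.3).

If $j$ is bad, then (4.4) gives $\|U^{j+1}e\|\le\delta^{N/2}\|U^je\|$ for large $N$. Fix an integer $D\geq 1$ with $\delta^{D/2}|\tau_1|<\theta$. If $j$ is preceded by at least $D$ bad indices, the norm in (4.3) is at most $K^2\delta^{DN/2}|\tau_1|^N\le\theta^N$ for large $N$. So (4.3) can fail only at the first $D$ bad indices. ∎

**Theorem 4.3.** Apply the Hybrid Algorithm to (2.1), with Choice I or, when it is allowed, Choice II.

(a) Suppose $|\tau_3|<1$. There is a neighborhood of $x_*$ such that, for every $x_0$ in it and every choice of the $j_N$, the iteration is well defined and converges to $x_*$ with R-factor at most $|\tau_3|$.

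(b) Let the $j_N$ be independent and uniformly distributed, and suppose that
$$\bar\rho=\max\{|\tau_2\tau_3/\tau_1|,\ |\tau_4|\}<1 .$$
For every $\beta>0$ there is a neighborhood of $x_*$ with the following property. From each $x_0$ in it, with probability at least $1-\beta$, the iteration is well defined and converges to $x_*$ with R-factor at most $\bar\rho$. If $|\tau_3|<1$, this holds with probability one from each $x_0$ in the neighborhood given by (a).

*Proof.* We prove the two parts together. In (b) we may assume $\tau_3\ne0$, since otherwise (a) applies. In (a), put $\rho_*=|\tau_3|$ and $\Pi=0$. In (b), put $\rho_*=\bar\rho$, and let $\Pi$ project orthogonally onto the eigenspaces other than those of $\tau_1,\tau_2,\tau_3$. Fix $\theta\in(\rho_*,1)$. In this proof, constants may depend on $\theta$ and on the sequences $u_N,R_N$.

Let $z_N$ be the error at the start of block $N$, and put $a_N=\|z_N\|$ and $b_N=\|\Pi z_N\|$. Let $Y_N=1$ if (4.3) fails for $e=z_N-\Pi z_N$ and $j=j_N$. Let $Y_N=0$ otherwise, or if the iteration has already broken down.

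The null space of $\Pi$ is invariant, so Lemma 2.1(a) gives $\|\Pi\Phi_we\|\le L^{|w|}\|\Pi e\|$ for every word $w$. In case (b), $\|\Pi T^Ne\|\le|\tau_4|^N\|\Pi e\|$. With (4.1), these facts give
$$\|\Pi\Phi_{w_{N,j}}e\|\le C\theta^N\|\Pi e\|.$$
Choose $M$ with $L^{|w_{N,j}|}\le M^N$ for all $N,j$, and put $\Lambda=M/\theta$. If $M^Na_N\le1$, Lemma 2.1 yields
$$a_{N+1}\le\theta^N\Lambda^{NY_N}a_N+M^Nb_N+M^Na_N^2,\qquad b_{N+1}\le C\theta^Nb_N+M^Na_N^2 .$$
For $t_N=a_N+\Lambda^Nb_N$, it follows that
$$t_{N+1}\le C\theta^N\Lambda^{NY_N}t_N\qquad\text{whenever }a_N\le\Lambda^{-2N}. \tag{4.7}$$

Let $\Sigma_N=Y_1+\dots+Y_N$. In (a), Lemma 4.2(a) bounds $\Sigma_N$ by a constant. In (b), the vector $z_N-\Pi z_N$ lies in some space $V$ and is determined before $j_N$ is drawn. By Lemma 4.2(b), the conditional probability of $Y_N=1$ is at most a number $p_N\to0$ that does not depend on $x_0$. Hence $\mathbf E\,2^{\Sigma_N}\le\prod_{i\le N}(1+p_i)=\exp(o(N))$. For every $\gamma>0$, Markov's inequality gives
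$$\Pr\{\Sigma_N>\gamma N+\ell\text{ for some }N\}\le C_\gamma2^{-\ell}. \tag{4.8}$$
In particular, $\Sigma_N=o(N)$ almost surely.

Choose $\gamma$ with $\theta\Lambda^{2\gamma}<1$. Then choose $\ell$ so that $\Sigma_N\le\gamma N+\ell$ for all $N$: always in case (a), and with probability at least $1-\beta$ in case (b). On this event, the product of the first $N$ factors in (4.7) is at most
$$C^N\Lambda^{\ell N}(\theta\Lambda^{2\gamma})^{N^2/2}.$$
This decays faster than any geometric sequence. So if $\|e_0\|$ is below a fixed positive threshold, induction shows that $a_N\le\Lambda^{-2N}$ for all $N$, that every block is well defined, and that
$$a_N\le C\exp(-cN^2). \tag{4.9}$$

Finally, take any $\theta\in(\rho_*,1)$, with its own $\Lambda$ and $Y_N$. When (4.9) holds, (4.7) applies for all large $N$. Since $\Sigma_N=o(N)$, we obtain
$$a_N\le\theta^{N^2/2}\exp(o(N^2)).$$
Block $N$ starts at iteration $N^2/2+o(N^2)$, and inside it the error is at most $M^Na_N$. The R-factor is therefore at most $\theta$. Let $\theta$ decrease to $\rho_*$ along a sequence.

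If $|\tau_3|<1$, part (a) supplies (4.9) for every realization, which proves the last assertion of (b). ∎

Choice I requires no information about the problem. With $j_N=0$, it gives a single deterministic schedule that is locally R-superlinear whenever $\tau_3=0$, with no exception for opposite eigenvalues.

For an example, take
$$F(x)=\Big(x_1,\dots,x_p,\ 1+\tfrac12\textstyle\sum a_ix_i^2\Big),\qquad a_i>-1 .$$
Then $x_*=0$ and $T=-\mathrm{diag}(a_i)$.

- For $a=(100,50)$, a Gauss-Newton step multiplies small errors by about 50 or more. The schedule 00101 converges locally at the rate $\exp(-ck^2)$.
- For $a=(12,3,2)$, Gauss-Newton is again repelled in every direction, while $\bar\rho=1/2$.
- Raising the first coefficient from 12 to 60 lowers $\bar\rho$ to $1/10$.

## 5. Lower Bounds

Both results of this section concern the limit iteration. Call a word *separated* if it has no two consecutive ones. The word 00101 and the blocks of Choice II are separated.

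**Theorem 5.1.** Let $w$ be a separated word with $b$ ones. Suppose that $T$ has $b+1$ distinct nonzero eigenvalues of the same sign. Then there are $e\ne0$ and $\gamma>0$ such that $\|\Phi_{w^k}e\|=\gamma^k\|e\|$ for all $k$.

*Proof.* Work in the span of unit eigenvectors for these eigenvalues $t_0,\dots,t_b$. Split $w$ into $\ell$ pieces, each equal to 0 or 01. Piece $j$ multiplies coordinate $i$ by $\pi_j(t_i)$, where $\pi_j(t)$ is either $t$ or the polynomial (2.7). This polynomial depends continuously on the normalized squared coordinates $\omega^j$ of the input, which form a point of the simplex $\Delta$.

The quadratic (2.7) has leading coefficient $\nu>0$ and constant term $-\nu\kappa\le0$. It therefore has at most one root of each sign, and so $\prod_j\pi_j$ vanishes at no more than $b$ of the $t_i$. By compactness, there is $c_0>0$ with
$$\max_i\prod_j\pi_j(t_i)^2\ge c_0\qquad\text{for all }(\omega^1,\dots,\omega^\ell)\in\Delta^\ell .$$

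For $\epsilon>0$, Brouwer's theorem gives a point of $\Delta^\ell$ satisfying
$$Z_j\,\omega_i^{j+1}=\pi_j(t_i)^2\,\omega_i^j+\epsilon ,$$
where $j$ is read modulo $\ell$ and $Z_j$ is the normalizing sum. All its entries are positive. Dropping $\epsilon$ and multiplying over $j$ shows that $\prod_jZ_j\ge c_0$.

Let $\epsilon\to0$ along a convergent subsequence. The $Z_j$ are bounded, so their limits are all positive. Take $e$ with the limiting squared coordinates $\omega^1$. Then $\Phi_we$ has squared coordinates $\gamma^2\omega^1$, where $\gamma^2=\prod_jZ_j$. The polynomials depend only on the normalized squared coordinates, so the cycle repeats. ∎

By Lemma 2.1(b), the periodic schedule $w\,w\cdots$ in (2.1) then admits no estimate $\|e_k\|\le\epsilon_k\|e_0\|$ on a neighborhood of $x_*$ with $\epsilon_k^{1/k}\to0$. In particular, Theorem 3.2(a) does not extend to three eigenvalues of one sign. Five is also the shortest possible period for that theorem among separated words, because every shorter separated word has at most one 1 or equals $(01)^2$.

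**Theorem 5.2.** Suppose $\tau_3\ne0$, and let $e$ be a standard Gaussian vector in $V$. For every $b$ and every $\beta>0$ there is $c(b,\beta)>0$ such that every separated word $w$ with at most $b$ ones satisfies
$$\Pr\big\{\|\Phi_we\|\ge c(b,\beta)\,\rho^{|w|}\big\}\ge1-\beta .$$

*Proof.* Otherwise there are such words $w_k$ with
$$\Pr\{\|\Phi_{w_k}e\|<\rho^{|w_k|}/k\}>\beta. \tag{5.1}$$
After passing to a subsequence, each $\Phi_{w_k}$ consists of the same number of factors $\Phi_{01}$, with powers of $T$ before, between and after them.

We claim that after each factor, along a further subsequence, the current vector has coordinates $d_{k,i}\zeta_{k,i}$ with the following properties.

- The vector $d_k$ is nonrandom and has nonzero entries. It satisfies $W(d_k)\ge c\rho^{\ell_k}$, where $\ell_k$ counts the steps taken so far and $c>0$ does not depend on $k$.
- The vectors $\zeta_k$ converge almost surely to a random vector $\zeta$ that has a density.

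This holds initially with $d_k=(1,1,1)$. A power $T^N$ can be absorbed into $d_k$, since $W(T^Nd)\ge\rho^NW(d)$.

For a factor $\Phi_{01}$, drop the subscript $k$. Pass to a subsequence on which $|d_i|\ge|d_j|\ge|d_l|$ for fixed indices, and on which $x=d_j/d_i$ and $y=d_l/d_j$ converge. Replace $d_i$ by $d_j^2/d_i$, leaving the other entries unchanged. The new value of $W(d)$ is at least $\frac13|d_jd_l/d_i|$, and hence at least a third of the old value. By (2.7) and the relation $\Phi_{01}f\perp Af$, the new random factor, in the order $i,j,l$, is
$$\Gamma_{x,y}(\zeta)=\left(-\frac{\lambda_j\pi_j\zeta_j^2+y^2\lambda_l\pi_l\zeta_l^2}{\lambda_i\zeta_i},\ \ \pi_j\zeta_j,\ \ \pi_l\zeta_l\right).$$
Here $\pi_j=\pi_f(\tau_j)$ and $\pi_l=\pi_f(\tau_l)$, with $f=(\zeta_i,x\zeta_j,xy\zeta_l)$. The map $\Gamma$ is rational in $(x,y,\zeta)$ and smooth where $\zeta_i\ne0$, so almost sure convergence is preserved.

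To preserve the density, it suffices to show that for every $x,y$ the Jacobian determinant of $\Gamma_{x,y}$ is not identically zero. For $x=0$, (2.9) shows that $\pi_j$ and $\pi_l$ are nonzero constants. The Jacobian matrix is then triangular, and its determinant is not identically zero. For $x\ne0$, use the identity
$$\Gamma_{tx,y}(\zeta)=\mathrm{diag}(1/t,1,1)\,\Gamma_{x,y}(\zeta_i/t,\zeta_j,\zeta_l).$$
If the determinant vanished identically for $x$, it would do so for every $tx$ with $t\neq0$. By continuity it would then vanish identically for $x=0$, which we have excluded. This proves the claim.

After the last factor,
$$\|\Phi_{w_k}e\|\ge\|d_k\|\min_i|\zeta_{k,i}|\ge c\rho^{|w_k|}\min_i|\zeta_{k,i}|,$$
because $\|d_k\|\ge W(d_k)$. The minimum has an almost surely positive limit, which contradicts (5.1). ∎

These bounds match Lemma 4.2(b) when $|\tau_1|>|\tau_2|>|\tau_3|>0$. Choose $b(N)\to\infty$ so slowly that $c(b(N),1/b(N))\ge\exp(-\sqrt N)$ for large $N$. A block of Choice II has at most $8m_N^{5/4}$ ones, so we can arrange that it eventually has at most $b(N)$. For Gaussian $e\in V$ and an independent uniform $j_N$, we then have
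$$\|\Phi_{w_{N,j_N}}e\|^{1/N}\to|\tau_2\tau_3/\tau_1|\qquad\text{in probability}.$$
No sequence of separated words of length $N+o(N)$ with at most $b(N)$ ones has a smaller limit.

We have not proved optimality among all schedules. Nor have we shown that the term $|\tau_4|$, or the randomization in Theorem 4.3(b), is necessary. The results are local and asymptotic, and we report no numerical experiments. The schedules deliberately allow the error to grow during runs of Gauss-Newton steps, so the neighborhoods may be small, and a monotone trust-region rule would interfere with them. It remains to find a safeguard that preserves these rates.
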